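# Sharp Hölder error bounds for merit functions in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast the merit function $\theta$ of a convex vector optimization problem must grow with the distance to the weakly efficient solution set $E_w$. The setting is finite dimensional, the order is componentwise, $E_w$ is nonempty, and the bounds hold on bounded subsets of the feasible set. If the objectives and constraints are convex polynomials of degrees $d_i$ and $e_j$, then $\theta\ge c\operatorname{dist}(\cdot,E_w)^q$ with $q=\big(1+\sum_i(d_i-1)\big)\prod_j e_j$. No constraint qualification is needed, and this dimension-free order is best possible for every choice of degrees. For linear objectives and an $n\times n$ linear matrix inequality, the worst-case order is $2^{\Theta(n^2)}$ as soon as there are two objectives, whereas it is at most $2^{n-1}$ for one. For two linear objectives and three second-order cone constraints, no dimension-free order exists.

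**Keywords** Weakly efficient solution · Merit function · Hölder error bound · Convex polynomial · Semidefinite programming

**Mathematics Subject Classification** 90C29 · 90C31 · 90C22 · 90C25

## 1 Introduction

Let $A$ be a nonempty closed convex subset of a Euclidean space $X$, and let $f_1,\dots,f_m$ be differentiable convex functions on $X$. This paper concerns the problem

$$\min\ (f_1(x),\dots,f_m(x))\quad\text{s.t. } x\in A. \tag{1.1}$$

A point $x\in A$ is weakly efficient if no $a\in A$ satisfies $f_i(a)<f_i(x)$ for all $i$. The set $E_w$ of such points is assumed nonempty throughout. It is the zero set of the merit function

$$\theta(x):=\sup_{a\in A}\min_{1\le i\le m}\{f_i(x)-f_i(a)\},\qquad x\in A. \tag{1.2}$$

This function was introduced for linear objectives by Liu, Ng and Yang [12], and it now serves to measure the progress of multiobjective algorithms [19,20]. We say that $\theta$ has an *error bound of order* $q\ge1$ if for each bounded set $D$ there is $c>0$ such that

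$$\theta(x)\ge c\operatorname{dist}(x,E_w)^q,\qquad \forall x\in A\cap D. \tag{1.3}$$

For linear objectives on a polyhedron, (1.3) holds with $q=1$, just as it does for a single objective ([6], [12, Corollary 5]; see [11] for piecewise linear problems). The case $q=1$ also follows from the angle condition of [12, Theorem 5] together with weak domination, and Han [9] gives many characterizations of it. However, it fails already for the two coordinate functions on a disc. Error bounds under strong convexity are given in [7,19]. Łojasiewicz inequalities yield Hölder bounds for related functions, with orders that are unspecified [2] or grow exponentially with $\dim X$ [15].

Much more is known for $m=1$. The worst-case order for a linear objective and $k$ convex quadratic constraints is $2^k$ [22,13]. For an $n\times n$ linear matrix inequality it is at most $2^{n-1}$ [18,13]. Convex polynomials are treated in [23,1], and the sharp order in terms of degree and dimension is obtained in [8].

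These results apply to each weighted sum of the objectives, but they do not give (1.3). Their constants can degenerate as the weights vary, and $E_w$ is in general not convex. We ask how much of the scalar theory survives when $m\ge2$, and obtain two contrasting answers.

Suppose first that the objectives and constraints are convex polynomials of degrees at most $d_i\ge1$ and $e_j\ge1$. In Sect. 4 we prove (1.3) with

$$q^*:=\Big(1+\sum_{i=1}^m(d_i-1)\Big)\prod_j e_j, \tag{1.4}$$

and show that no smaller order is valid for this class when each degree is $1$ or even. Thus objectives contribute additively, constraints contribute multiplicatively, and affine data cost nothing. In particular, for linear objectives the scalar worst-case order survives for every $m$. What is new here is the case $m\ge2$.

Suppose next that the objectives are linear and that $A$ is given by an $n\times n$ linear matrix inequality and affine constraints. In Sects. 5 and 6 we show that, for $n\ge6$ and every $m\ge2$, the worst-case order lies between $2^{(n-3)^2/16}$ and $81^{n(n+1)}$. The lower bound holds for a compact, strictly feasible problem in which every weighted sum has an error bound of order $2$. So neither Sturm's bound [18] nor the orders of the scalarized problems control the vector problem. We also show that the dimension-free character of (1.4) is lost with three second-order cone constraints.

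## 2 Notations and preliminary results

Norms are Euclidean unless indicated otherwise, and symmetric matrices carry the trace inner product. The normal cone of $A$ at $x$ is $N_A(x)$. We write $a\lesssim b$ if $a\le Lb$, where $L$ depends only on the problem data and on the bounded set under consideration.

Let $\Lambda$ be the unit simplex of $\mathbb R^m$, and put $f_\lambda:=\sum_i\lambda_if_i$. The set $E_w$ is closed, and separation gives

$$E_w=\bigcup_{\lambda\in\Lambda}\operatorname*{argmin}_A f_\lambda. \tag{2.1}$$

Clearly

$$\theta(x)\le f_\lambda(x)-\inf_Af_\lambda,\qquad\forall\lambda\in\Lambda. \tag{2.2}$$

If $A$ is compact, the minimax theorem shows that equality holds in (2.2) for some $\lambda$ depending on $x$. We also use the stationarity measure

$$\rho(x):=\min\{\|\nabla f_\lambda(x)+v\|:\lambda\in\Lambda,\ v\in N_A(x)\},\qquad x\in A.$$

If the $f_i$ are linear and their convex hull does not contain $0$, then $\rho$ is equivalent, up to constant factors, to the angle in [12, (6.8)].

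The first lemma reduces our upper bounds to compact feasible sets, at the price of additional affine constraints.

**Lemma 1** *Let $D$ be bounded, and let $Q$ be a sufficiently large cube centered at $0$. For $x\in A\cap D$, replacing $A$ by $A\cap Q$ leaves $\operatorname{dist}(x,E_w)$ and $\rho(x)$ unchanged and does not increase $\theta(x)$.*

*Proof* The assertions on $\rho$ and $\theta$ are immediate. By convexity, the two problems have the same weakly efficient solutions in $\operatorname{int}Q$. Fix $\bar x\in E_w$. It suffices that $\operatorname{int}Q$ contain the closed ball with center $x$ and radius $\|x-\bar x\|$ for every $x\in D$. □

We use Hoffman's theorem [10] in the following form. For each matrix $G$ there is a constant $L$ such that
$$\operatorname{dist}(v,\{u:Gu\le b\})\le L\|(Gv-b)_+\|$$
for all $v$ and all $b$ for which the polyhedron is nonempty.

## 3 Convex polynomials

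For a differentiable function $h$, let
$$D_h(y,x):=h(y)-h(x)-\langle\nabla h(x),y-x\rangle.$$
Estimates of the following kind are familiar (cf. [23]). We include a proof because we need uniformity in both points.

**Lemma 2** *Let $h$ be a convex polynomial on $X$ of degree at most $e$. There exist an orthogonal projection $B$ and a vector $b$ such that*

$$h(y)=h(By)+\langle b,y\rangle,\qquad \nabla h(y)-b\in\operatorname{Im}B,\qquad\forall y\in X. \tag{3.1}$$

*Moreover, for $x,y$ in any bounded set,*

$$\|B(y-x)\|^e\lesssim D_h(y,x), \tag{3.2}$$

$$\|B(y-x)\|^e\lesssim \tfrac12h(x)+\tfrac12h(y)-h\big(\tfrac{x+y}2\big). \tag{3.3}$$

*If $h$ is affine, then $B=0$.*

*Proof* If a finite convex function is affine on a line, then it is affine with the same slope on every parallel line [16, Theorem 8.8]. The directions of such lines for $h$ form a subspace $V$, on which the slope equals $\langle b,\cdot\rangle$ for some $b\in V$. Let $B$ be the projection onto $V^\perp$. Then (3.1) holds, and $D_h(y,x)=D_h(x+B(y-x),x)$.

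Let $x$ range over a compact set and $u$ over the unit sphere of $V^\perp$. The polynomial
$$p(t):=D_h(x+tu,x)=\sum_{k\le e}c_k(x,u)t^k$$
is never the zero polynomial. By compactness, $\max_k|c_k(x,u)|$ is bounded away from zero. Also, $p$ is nonnegative and nondecreasing on $[0,\infty)$. Equivalence of norms on the polynomials of degree at most $e$ therefore gives, for bounded $t\ge0$,

$$t^e\lesssim\max_k|c_k(x,u)|t^k\lesssim\max_{0\le\xi\le1}|p(t\xi)|=p(t).$$

This proves (3.2). Applying (3.2) at the base point $(x+y)/2$ to both $x$ and $y$, and adding, gives (3.3). □

In the rest of this section and in Sect. 4,

$$A=\{x\in X:g_j(x)\le0,\ j\in J\}, \tag{3.4}$$

where $J$ is finite and $g_j$ is a convex polynomial of degree at most $e_j\ge1$. Let $B_j,b_j$ be given by Lemma 2 for $g_j$. For any index set $I$, put

$$\pi(I):=\prod_{j\in J\setminus I}e_j.$$

**Lemma 3** *Suppose that $A$ is compact. Let $T$ be a linear map on $X$, and let $I\subset J$ satisfy $\ker T\subset\ker B_j$ for all $j\in I$. Then*

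$$\operatorname{dist}\big(x,A\cap(y+\ker T)\big)\lesssim\|T(x-y)\|^{1/\pi(I)},\qquad\forall x,y\in A.$$

*Proof* We may assume that $y$ is the point of $A\cap(y+\ker T)$ nearest to $x$. Put $\bar v:=(x+y)/2\in A$. For $I\subset K\subset J$, define

$$\varepsilon(K):=\|T(x-y)\|+\sum_{j\in K}\|B_j(x-y)\|.$$

These numbers are uniformly bounded, and $\varepsilon(I)\lesssim\|T(x-y)\|$. Consider the linear system in $v$

$$Tv=Ty,\qquad B_jv=B_jy,\quad\langle b_j,v\rangle\le-g_j(B_jy)\quad(j\in K).$$

It has the solution $y$. By (3.1), every solution satisfies $g_j(v)\le0$ for $j\in K$. Since $\langle b_j,\bar v\rangle\le-g_j(B_j\bar v)$, the residual of the system at $\bar v$ is $\lesssim\varepsilon(K)$. Hoffman's theorem gives a solution $v$ with $\|v-\bar v\|\lesssim\varepsilon(K)$.

If $v\in A$, then
$$\|x-y\|\le\|x-v\|\le\tfrac12\|x-y\|+\|v-\bar v\|,$$
and so $\|x-y\|\lesssim\varepsilon(K)$.

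Otherwise $g_j(v)>0$ for some $j\notin K$. By (3.3),

$$\|B_j(x-y)\|^{e_j}\lesssim-g_j(\bar v)\le g_j(v)-g_j(\bar v)\lesssim\varepsilon(K).$$

Hence $\varepsilon(K\cup\{j\})\lesssim\varepsilon(K)^{1/e_j}$.

Start with $K=I$ and add indices in this way until the first case occurs. Each index of $J\setminus I$ is added at most once, and the assertion follows. □

## 4 Error bounds for convex polynomial problems

In the next proof we do not estimate the distance to the minimizers of a given weighted sum. We first change the weights, by deleting all multipliers below a suitable threshold. Grouping weights by magnitude recalls the layered least squares method of Vavasis and Ye [21]. Here the gaps between the groups are adapted to the degrees, and this produces (1.4).

**Theorem 1** *Let $A$ be given by (3.4), let each $f_i$ be a convex polynomial of degree at most $d_i\ge1$, and suppose that $E_w\ne\emptyset$. Define $q^*$ by (1.4). Then for each bounded set $D$ there is $c>0$ such that, for all $x\in(A\cap D)\setminus E_w$,*

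$$\rho(x)\ge c\operatorname{dist}(x,E_w)^{q^*-1}, \tag{4.1}$$

$$\theta(x)\ge c\operatorname{dist}(x,E_w)^{q^*}. \tag{4.2}$$

*Proof* By Lemma 1 we may assume that $A$ is compact, and prove the inequalities on all of $A\setminus E_w$.

*Step 1: bounded multipliers.* Suppose that a nonaffine $g_j$ vanishes identically on $A$. By (3.3), $B_j$ is constant on $A$, and by (3.1) so is $\langle b_j,\cdot\rangle$. Replace $g_j\le0$ by these linear equations, written as pairs of inequalities. This preserves $A$ and does not increase $q^*$. After all such replacements, averaging gives a point $x^0\in A$ with $g_j(x^0)<0$ for every nonaffine $g_j$.

By [16, Theorem 28.2], each $v\in N_A(x)$ can now be written as $\sum_j\mu_j\nabla g_j(x)$ with $\mu_j\ge0$ and $\mu_jg_j(x)=0$. Convexity gives
$$\sum_j\mu_j|g_j(x^0)|\le\langle v,x-x^0\rangle.$$
So $\mu_j\lesssim\|v\|$ for the nonaffine constraints. By Carathéodory's theorem, the affine constraints with $\mu_j>0$ may be taken to have linearly independent gradients. Their multipliers then obey the same bound.

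Let $\Gamma$ be the disjoint union of $\{1,\dots,m\}$ and $J$. For $\alpha\in\Gamma$, let $h_\alpha$ be the corresponding objective or constraint function, $e_\alpha$ its degree bound, and $B_\alpha,b_\alpha$ the data from Lemma 2. The normal vectors that attain $\rho(x)$ are uniformly bounded. Hence there is $M$ such that every $x\in A$ admits $\mu\in[0,M]^\Gamma$ with

$$\sum_{i=1}^m\mu_i=1,\qquad\mu_jg_j(x)=0\ \ (j\in J),\qquad\Big\|\sum_{\alpha\in\Gamma}\mu_\alpha\nabla h_\alpha(x)\Big\|=\rho(x). \tag{4.3}$$

Enlarge $M$ so that $\|\nabla h_\alpha-b_\alpha\|_\infty\le M$ on $A$ for all $\alpha$.

*Step 2: a polytope of multipliers.* Let $\Omega$ be the polytope of all $(\mu,w)\in[0,M]^\Gamma\times X^\Gamma$ such that

$$\sum_{i=1}^m\mu_i=1,\qquad w_\alpha\in\operatorname{Im}B_\alpha,\quad\|w_\alpha\|_\infty\le M\mu_\alpha\quad(\alpha\in\Gamma).$$

For $I\subset\Gamma$, let $\Omega_I$ be the subset of $\Omega$ on which $\sum_\alpha(\mu_\alpha b_\alpha+w_\alpha)=0$ and $\mu_\alpha=0$ for all $\alpha\notin I$.

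There is $H\ge1$ with the following property. If $(\mu,w)\in\Omega$, $0<\tau\le1/H$, and

$$\Big\|\sum_\alpha(\mu_\alpha b_\alpha+w_\alpha)\Big\|\le\tau,\qquad\mu_\alpha\le\tau\quad(\alpha\notin I), \tag{4.4}$$

then $\Omega_I$ contains a point within distance $H\tau$ of $(\mu,w)$. Indeed, if $\Omega_I$ is empty, compactness of $\Omega$ excludes (4.4) for small $\tau$. Otherwise Hoffman's theorem applies. There are only finitely many sets $I$.

Put $\kappa:=(2H)^{-|\Gamma|-1}$. In Steps 3 and 4 we find a constant $L$ such that

$$x\in A,\quad0<t\le1,\quad\rho(x)\le\kappa t^{q^*-1}\quad\Longrightarrow\quad\operatorname{dist}(x,E_w)\le Lt. \tag{4.5}$$

Fix such $x$ and $t$. Take $\mu$ as in (4.3), and let $w_\alpha:=\mu_\alpha(\nabla h_\alpha(x)-b_\alpha)$. Then $(\mu,w)\in\Omega$.

*Step 3: choice of the threshold.* Put $s(I):=t^{\pi(I)}$. This quantity is nondecreasing in $I$, and $t^{\pi(\emptyset)}\le s(I)\le t$.

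Start with $I=\emptyset$ and $\tau=1/(2H)$. As long as some $\alpha\notin I$ has $\mu_\alpha>\tau$, add one such $\alpha$ to $I$, and then multiply $\tau$ by $s(I)^{e_\alpha-1}/(2H)$, using the enlarged set $I$.

Just after $\alpha$ is added and $\tau$ is updated, we have $\mu_\alpha s(I)^{e_\alpha-1}\ge2H\tau$. This inequality persists, because $\tau$ decreases and $s(I)$ does not. Thus the final values $I$, $\tau$ and $s:=s(I)$ satisfy

$$\mu_\alpha\le\tau\quad(\alpha\notin I),\qquad\mu_\alpha\ge2H\tau s^{1-e_\alpha}\ge2H\tau\quad(\alpha\in I). \tag{4.6}$$

Now follow the product $\tau s(I)$, which starts at $t^{\pi(\emptyset)}/(2H)$.

- When a constraint $j$ is added, the old value of $s(I)$ is the $e_j$-th power of the new one. So the product is multiplied by exactly $1/(2H)$.
- When an objective $i$ is added, $s(I)$ does not change. So the product is multiplied by at least $t^{\pi(\emptyset)(d_i-1)}/(2H)$.

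Hence $\tau s\ge\kappa t^{q^*}$ at the end. Since $s\le t$, we obtain $\tau\ge\kappa t^{q^*-1}\ge\rho(x)$. Therefore (4.4) holds.

*Step 4: the new weighted sum.* Take $(\mu',w')\in\Omega_I$ within distance $H\tau$ of $(\mu,w)$, and let $\lambda:=(\mu'_1,\dots,\mu'_m)\in\Lambda$. By (4.6),

$$\mu'_\alpha\ge\mu_\alpha/2\ge\tau s^{1-e_\alpha}\ge\tau\qquad(\alpha\in I). \tag{4.7}$$

The vectors $r_\alpha:=\mu'_\alpha(\nabla h_\alpha(x)-b_\alpha)-w'_\alpha$ satisfy

$$r_\alpha\in\operatorname{Im}B_\alpha,\qquad\|r_\alpha\|\lesssim\tau,\qquad\sum_{\alpha\in I}\mu'_\alpha\nabla h_\alpha(x)=\sum_{\alpha\in I}r_\alpha.$$

Also $g_j(x)=0$ for $j\in I\cap J$, since $\mu_j>0$. Consequently, for every $y\in X$,

$$f_\lambda(y)-f_\lambda(x)=\sum_{\alpha\in I}\Big[\mu'_\alpha D_{h_\alpha}(y,x)+\langle r_\alpha,B_\alpha(y-x)\rangle\Big]-\sum_{j\in I\cap J}\mu'_jg_j(y). \tag{4.8}$$

Let $y$ minimize $f_\lambda$ on $A$, and put $\delta:=\max_{\alpha\in I}\|B_\alpha(y-x)\|$. The left side of (4.8) is nonpositive, so

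$$\sum_{\alpha\in I}\mu'_\alpha D_{h_\alpha}(y,x)+\sum_{j\in I\cap J}\mu'_j|g_j(y)|\lesssim\tau\delta. \tag{4.9}$$

If $\delta>0$, it is attained at an index $\alpha$ with $e_\alpha\ge2$. Then (3.2), (4.7) and (4.9) give $\tau s^{1-e_\alpha}\delta^{e_\alpha}\lesssim\tau\delta$. Thus $\delta\lesssim s$ in all cases.

For $j\in I\cap J$, (4.7) and (4.9) now give $|g_j(y)|\lesssim s$. By (3.1) and $g_j(x)=0$, it follows that $|\langle b_j,y-x\rangle|\lesssim s$. So the linear map

$$Tv:=\big((B_\alpha v)_{\alpha\in I},\ (\langle b_j,v\rangle)_{j\in I\cap J}\big)$$

satisfies $\|T(x-y)\|\lesssim s$.

The right side of (4.8) does not change when an element of $\ker T$ is added to $y$. Hence every point of $A\cap(y+\ker T)$ minimizes $f_\lambda$ on $A$, and so lies in $E_w$. Lemma 3, applied with $I\cap J$, yields
$$\operatorname{dist}(x,E_w)\lesssim s^{1/\pi(I)}=t.$$
Only finitely many maps $T$ can occur, so (4.5) is proved.

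*Step 5: conclusion.* We may take $L>\operatorname{diam}A$. Let $x\in A\setminus E_w$ and $d:=\operatorname{dist}(x,E_w)$. For $t=d/(2L)$ the conclusion of (4.5) is false. Hence $\rho(x)>\kappa t^{q^*-1}$, which is (4.1).

Next choose $\lambda$ with equality in (2.2), and let $x'$ minimize $f_\lambda+\frac{2\theta(x)}d\|\cdot-x\|$ on $A$. Comparison with $x$ gives $\|x'-x\|\le d/2$, so $\operatorname{dist}(x',E_w)\ge d/2$. The optimality condition gives $\rho(x')\le2\theta(x)/d$. Applying (4.1) at $x'$ proves (4.2). □

A nonconstant convex polynomial has degree one or even degree. The next result therefore covers every possible choice of degrees.

**Theorem 2** *Let each of $d_1,\dots,d_m,e_1,\dots,e_k$ be $1$ or a positive even integer. There is a problem with convex polynomial objectives and constraints of these degrees, additional affine constraints and a compact feasible set, for which $\theta$ has no error bound of order less than $q^*$.*

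*Proof* Arrange that $d_i\ge2$ exactly for $i\le r$, where $0\le r\le m$. Let $A$ consist of all $(u_1,\dots,u_r,z_0,\dots,z_k)\in[0,1]^{r+k+1}$ such that

$$z_0\le u_i\quad(1\le i\le r),\qquad z_j^{e_j}\le z_{j-1}\quad(1\le j\le k).$$

With $u_0:=0$, define $f_i:=u_i^{d_i}-u_{i-1}$ for $i\le r$, and $f_i:=z_0$ for $i>r$.

Suppose that $z_0>0$ at a feasible point. Then $u_1,\dots,u_r>0$. Replace $z$ by $0$ and $u_i$ by $u_i-\varepsilon^{r+1-i}$ for $1\le i\le r$. For small $\varepsilon>0$ the new point is feasible and all objectives decrease strictly. Hence $z=0$ on $E_w$.

For $0<t<1$, put $s:=t^{e_1\cdots e_k}$. Let $x_t$ be the feasible point with $z_k=t$, $z_{j-1}=z_j^{e_j}$ and $u_1=\dots=u_r=z_0=s$. Then $\operatorname{dist}(x_t,E_w)\ge t$.

If $r=0$, then $\theta(x_t)=s=t^{q^*}$. If $r\ge1$, take $\lambda_1:=1$ and $\lambda_{i+1}:=d_is^{d_i-1}\lambda_i$ for $i<r$. Then

$$\sum_{i\le r}\lambda_if_i=\sum_{i<r}\lambda_i\big(u_i^{d_i}-d_is^{d_i-1}u_i\big)+\lambda_ru_r^{d_r}.$$

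Each bracket is minimized at $u_i=s$, and $\sum_i\lambda_i\ge1$. By (2.2),
$$\theta(x_t)\le\lambda_rs^{d_r}=d_1\cdots d_{r-1}\,t^{q^*}.$$
Letting $t\to0$ completes the proof. □

By Step 5 above, Theorem 2 also shows that the exponent in (4.1) cannot be lowered.

In [12] a linear map $F$ is minimized with respect to a closed convex cone $C$ with nonempty interior and dual cone $C^+$. The merit function there is

$$\theta(x)=\sup_{a\in A}\ \inf\{\langle\xi,F(x)-F(a)\rangle:\xi\in C^+,\ \|\xi\|=1\}.$$

If $C$ is polyhedral, then by [12, (5.3)] this is (1.2) with $f_i=\xi_i\circ F$, where the $\xi_i$ are the unit extreme directions of $C^+$. Theorem 1 thus gives the following.

**Corollary 1** *Let $F$ be linear, let $C$ be a proper polyhedral cone with nonempty interior, let $A$ be given by (3.4), and suppose that $E_w\neq\emptyset$. Then $\theta$ has an error bound of order $\prod_je_j$. In particular, it has one of order $2^k$ for $k$ convex quadratic constraints and any number of affine constraints.*

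When $A$ is a polyhedron, [12, Corollary 5] allows any ordering cone. One quadratic constraint is enough to destroy this.

*Example 1* Let $F$ be the identity on $\mathbb R^3$, and let
$$A=\{(u,w,z):u^2\le w\le1,\ 0\le z\le1\}.$$
Let $C^+$ be generated by the compact convex set

$$\{(-2s,1,\zeta):0\le s\le\tfrac12,\ e^{-1/s}\le\zeta\le1\},$$

where $e^{-1/0}:=0$. Every minimizer of $-2su+w+\zeta z$ on $A$ has $u=s$, and has $z=0$ if $s>0$. So $uz=0$ on $E_w$. For $0<t\le\frac12$, the point $x_t=(t,t^2,1)$ satisfies $\operatorname{dist}(x_t,E_w)\ge t$ and $\theta(x_t)\le e^{-1/t}$. Thus $\theta$ has no error bound of any order.

## 5 Error bounds for semidefinite problems

In this section the objectives are linear and

$$A=\{x\in X:\mathcal M(x)\succeq0,\ a_j(x)\ge0\ (j\in J)\}. \tag{5.1}$$

Here $\mathcal M$ is an affine map into the symmetric $n\times n$ matrices, and the $a_j$ are finitely many affine functions.

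We need the following consequence of a theorem of D'Acunto and Kurdyka [5]. If $p$ is a nonnegative polynomial of degree at most $4$ in at most $\nu$ variables, then near each zero of $p$,

$$p^{1-1/R}\lesssim\|\nabla p\|,\qquad R:=4\cdot9^{\nu-1}. \tag{5.2}$$

Applying (5.2) after a matrix factorization is a standard device (cf. [3]). The next lemma keeps the resulting order independent of $m$, $|J|$ and $\dim X$.

**Lemma 4** *Let $P$ be a polytope, and let $\varphi$ be a polynomial map of degree at most $2$ that depends on only $\nu\ge1$ coordinates. Suppose that $P^0:=P\cap\varphi^{-1}(0)\ne\emptyset$. Then $\operatorname{dist}(v,P^0)\lesssim\|\varphi(v)\|^{2/R}$ for all $v\in P$.*

*Proof* Put $p:=\|\varphi\|^2$. In suitable affine coordinates, the restriction of $p$ to the affine hull of a face of $P$ depends on at most $\nu$ variables. By (5.2) and compactness, there are $c,\varepsilon_0>0$ with the following property: on every face, the gradient of $p^{1/R}$ along that face has norm at least $2c$ wherever $0<p\le\varepsilon_0$.

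Let $v\in P$ with $p(v)\le\varepsilon_0$, and let $v'$ minimize $p^{1/R}+c\|\cdot-v\|$ on $P$. Then $p(v')\le p(v)$ and $c\|v'-v\|\le p(v)^{1/R}$. If $p(v')>0$, the gradient of $p^{1/R}$ along the face containing $v'$ in its relative interior has norm at most $c$, a contradiction. So $v'\in P^0$.

For $p(v)>\varepsilon_0$ the estimate follows from the boundedness of $P$. □

**Theorem 3** *Let $f_1,\dots,f_m$ be linear, let $A$ be given by (5.1), and suppose that $E_w\ne\emptyset$. Then $\theta$ has an error bound of order $81^{n(n+1)}$.*

*Proof* By Lemma 1 we may assume that $A$ is compact. Choose $x^0\in A$ for which $\mathcal M(x^0)$ has maximal rank. By convexity, $\ker\mathcal M(x^0)\subset\ker\mathcal M(x)$ for all $x\in A$. Add these linear conditions to the affine constraints, and restrict $\mathcal M$ to the range of $\mathcal M(x^0)$. If this range is $\{0\}$, then $A$ is a polytope and Theorem 1 applies. So we may assume that $\mathcal M(x^0)\succ0$.

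Let $\lambda\in\Lambda$ and $\gamma:=\min_Af_\lambda$. Lagrange duality for the matrix constraint, followed by linear programming duality, gives $S\succeq0$ and $\mu\ge0$ such that

$$f_\lambda(y)-\gamma=\langle S,\mathcal M(y)\rangle+\sum_j\mu_ja_j(y),\qquad\forall y\in X. \tag{5.3}$$

Taking $y=x^0$ bounds $S$ uniformly in $\lambda$. We may choose the constraints with $\mu_j>0$ to have linearly independent gradients, which bounds $\mu$ as well. Note that (5.3) is a finite system of linear equations in $(\lambda,\gamma,\mu,S)$.

Let $P$ be the polytope of all $v=(x,\lambda,\gamma,\mu,S,Z,U,V)$ in a sufficiently large cube, with $S,Z,U,V$ symmetric, that satisfy (5.3) and

$$\lambda\in\Lambda,\qquad\mu\ge0,\qquad Z=\mathcal M(x),\qquad a_j(x)\ge0\quad(j\in J).$$

Put
$$\varphi(v):=(Z-U^2,\ S-V^2,\ \langle S,Z\rangle).$$
This map depends on $\nu=2n(n+1)$ coordinates. For $I\subset J$, let $P_I$ be the face of $P$ on which $a_j(x)=0$ for $j\in I$ and $\mu_j=0$ for $j\notin I$. By (5.3) and (2.1), every point of $P_I^0:=P_I\cap\varphi^{-1}(0)$ has $x\in E_w$.

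Now let $x\in A$ and $\varepsilon:=\theta(x)$. It suffices to treat small $\varepsilon$. Choose $\lambda$ with equality in (2.2), take $\gamma,\mu,S$ as above, and set $Z=\mathcal M(x)$, $U=Z^{1/2}$, $V=S^{1/2}$. This gives $v\in P$ with

$$\langle S,Z\rangle+\sum_j\mu_ja_j(x)=\varepsilon.$$

Let $I:=\{j:a_j(x)\le\sqrt\varepsilon\}$. Then $\mu_j\le\sqrt\varepsilon$ for $j\notin I$, and $\|\varphi(v)\|\le\varepsilon$. By compactness of $P$, this forces $P^0_I\ne\emptyset$ once $\varepsilon$ is below a fixed threshold.

Hoffman's theorem gives $v'\in P_I$ with $\|v'-v\|\lesssim\sqrt\varepsilon$, and hence $\|\varphi(v')\|\lesssim\sqrt\varepsilon$. By Lemma 4,

$$\operatorname{dist}(x,E_w)\le\operatorname{dist}(v,P_I^0)\lesssim\varepsilon^{1/R}.$$

Since $R\le81^{n(n+1)}$, the proof is complete. □

## 6 Lower bounds for two linear objectives

We first show how a coordinate that vanishes to high order along a curve of minimizers leads to a poor error bound. The construction adds a single $2\times2$ semidefinite constraint and three affine inequalities.

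**Proposition 1** *Let $A_0$ be compact and convex, and let $g,h,\eta$ be linear functionals with $|\eta|\le1$ on $A_0$. Put $\psi_s:=g+\eta^2-sh$, and let $\beta\ge1$, $t_0>0$. Suppose that there are continuous maps $t\mapsto x(t)\in A_0$ and $t\mapsto s(t)\in\mathbb R$ on $[0,t_0]$ such that:*

(i) *$x(t)$ is the unique minimizer of $\psi_{s(t)}$ on $A_0$;*

(ii) *$x(0)=0$, $s(0)=0$ and $h(x(t))=t$;*

(iii) *$0<\eta(x(t))\lesssim t^\beta$ for $t>0$.*

*Consider the linear objectives $f_1=g(x)+w$ and $f_2=g(x)+w-s(t_0)h(x)$ on*

$$A:=\{(x,w,z):x\in A_0,\ \eta(x)^2\le wz,\ w\le2,\ \tfrac12\le z\le1\}.$$

*Then $\theta$ has no error bound of order less than $2\beta+1$.*

*Suppose in addition that $\|x-x(t)\|^2\lesssim\psi_{s(t)}(x)-\psi_{s(t)}(x(t))$ for all $x\in A_0$ and $t\in[0,t_0]$. Then each scalar problem $\min_Af_\lambda$, $\lambda\in\Lambda$, has an error bound of order $2$, with a constant depending on $\lambda$.*

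*Proof* For $t\ne t'$, adding the two strict inequalities given by (i) yields $(s(t)-s(t'))(t-t')>0$. So $s$ maps $[0,t_0]$ onto $[0,s(t_0)]$. The weighted sums of $f_1$ and $f_2$ are therefore exactly the functions

$$\psi_{s(t)}(x)+\big(w-\eta(x)^2\big),\qquad0\le t\le t_0. \tag{6.1}$$

On $A$ we have $w-\eta(x)^2\ge w(1-z)\ge0$. Write $\eta_t:=\eta(x(t))$. By (2.1),

$$E_w=\{(0,0,z):\tfrac12\le z\le1\}\cup\{(x(t),\eta_t^2,1):0<t\le t_0\}.$$

In particular, $h(x)=0$ or $z=1$ at each point of $E_w$.

For small $t>0$, the point $v_t:=(x(t),\eta_t^2/(1-t),1-t)$ is feasible, and $t\lesssim\operatorname{dist}(v_t,E_w)$. By (2.2) and (6.1),

$$\theta(v_t)\le\frac{t\eta_t^2}{1-t}\lesssim t^{2\beta+1}.$$

This proves the first assertion.

For the second, fix $t$, and let $\varepsilon$ be the excess of (6.1) over its minimum at a point $(x,w,z)\in A$. Then $\|x-x(t)\|\lesssim\sqrt\varepsilon$ and $w(1-z)\le w-\eta(x)^2\le\varepsilon$. Hence
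$$|w-\eta_t^2|\lesssim\sqrt\varepsilon,\qquad\eta_t^2(1-z)\lesssim\sqrt\varepsilon.$$
If $t>0$, these estimates bound the distance to the unique minimizer. If $t=0$, they bound the distance to the minimizer $(0,0,z)$. □

*Example 2* Take $A_0=[-1,1]$, $g=0$ and $h(x)=\eta(x)=x$, so that $x(t)=t$, $s(t)=2t$ and $\beta=1$. This gives a problem in $\mathbb R^3$ with one second-order cone constraint and no error bound of order less than $3$. By Corollary 1, this cannot happen with one convex quadratic constraint.

To make $\beta$ large, we perform quadratically many successive squarings inside one matrix product. Three known ideas lie behind the construction. Repeated squaring is the mechanism of the examples of Khachiyan (see [14]) and Sturm [18]. Extracting quadratically many scalar products from a matrix product, up to terms of higher order, goes back to Strassen [17]. The exactness of the semidefinite relaxation near the origin is an instance of the phenomenon studied in [4].

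**Theorem 4** *For each $n\ge6$ there is a problem with two linear objectives and a compact feasible set of the form (5.1) such that:*

(i) *some point satisfies the matrix inequality and all affine inequalities strictly;*

(ii) *each scalar problem $\min_Af_\lambda$, $\lambda\in\Lambda$, has an error bound of order $2$;*

(iii) *$\theta$ has no error bound of order $2^{(n-3)^2/16}$ or less.*

*Proof* *Step 1: the set $A_0$.* Let $b:=\lfloor n/2\rfloor$. The set $\{1,\dots,b\}$ contains $K:=\lfloor(b-1)^2/4\rfloor$ increasing three-term arithmetic progressions. List them as

$$(l_k-\delta_k,\ l_k,\ l_k+\delta_k),\quad1\le k\le K,\qquad\text{with }1\le\delta_1\le\dots\le\delta_K.$$

For $y\in\mathbb R^{K+1}$, let $Y(y)$ be the matrix with rows indexed by $2,\dots,b-1$ and columns indexed by $1,\dots,b$, defined as follows. Its entries in positions $(l_k,l_k\pm\delta_k)$ equal $y_k$ for $1\le k\le K$, and all other entries are zero. Thus $\|Y(y)\|^2=2\sum_{k\le K}y_k^2$.

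Let $G_k$ be the symmetric matrix such that $\langle G_k,Z\rangle=Z_{l_k-\delta_k,\,l_k+\delta_k}$ for all symmetric $b\times b$ matrices $Z$. Put
$$Q_k(y):=\langle G_k,Y(y)^TY(y)\rangle.$$

Row $l_k$ contributes $y_k^2$ to $Q_k$. For any other row $l$, one of the two columns $l_k\pm\delta_k$ is at distance $\delta_k+|l-l_k|>\delta_k$ from $l$. The entry in that position is either zero or a variable $y_j$ with $j>k$. Therefore

$$Q_k(y)=y_k^2+(\text{a sum of monomials }y_iy_j\text{ with }j>k). \tag{6.2}$$

Our variable is $x=(y_1,Z)$, and we *define* $y_{k+1}:=\langle G_k,Z\rangle$ for $1\le k\le K$. Let $A_0$ be given by

$$\begin{pmatrix}I_{b-2}&Y(y)\\Y(y)^T&Z\end{pmatrix}\succeq0,\qquad\operatorname{tr}Z\le1.$$

The matrix inequality says that $Z\succeq Y(y)^TY(y)$, so $A_0$ is compact. Take $g:=\operatorname{tr}Z$, $h:=y_1$ and $\eta:=y_{K+1}$. Then $|\eta|\le1$ on $A_0$.

*Step 2: the curve.* We solve

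$$y_1=t,\qquad y_{k+1}=Q_k(y)\quad(1\le k\le K) \tag{6.3}$$

by substituting $y_k=t^{2^{k-1}}v_k$. If $j>k$, then $2^{i-1}+2^{j-1}\ge2^k+1$. By (6.2), it is therefore enough to solve

$$v_1=1,\qquad v_{k+1}=v_k^2+tR_k(t,v)\quad(1\le k\le K),$$

where the $R_k$ are polynomials. At $t=0$ this system has the solution $v=(1,\dots,1)$, and its Jacobian in $v$ is triangular with unit diagonal. The implicit function theorem gives a continuous solution $y(t)$ of (6.3) for small $t\ge0$, with $y(0)=0$ and

$$y_{K+1}(t)=t^{2^K}(1+O(t)). \tag{6.4}$$

Put $Z(t):=Y(y(t))^TY(y(t))$ and $x(t):=(t,Z(t))$. By (6.3), the vector $y$ associated with $x(t)$ is $y(t)$. Hence $x(t)\in A_0$ for small $t$.

*Step 3: optimality.* Define $p=(p_0,\dots,p_K)$ by

$$p_K=2y_{K+1}(t),\qquad p_{k-1}=4y_k(t)+\sum_{j=1}^Kp_j\frac{\partial Q_j}{\partial y_k}(y(t))\quad(1\le k\le K). \tag{6.5}$$

The matrix of this linear system is the identity at $t=0$. So for small $t$ it has a continuous solution with $p(0)=0$. Put $s(t):=p_0$. Choose $t_0>0$ so small that all the preceding statements hold on $[0,t_0]$, that $y_{K+1}(t)>0$ on $(0,t_0]$, and that

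$$W:=I_b+\sum_{k=1}^Kp_kG_k\succeq\tfrac12I_b.$$

For fixed $t$, consider the quadratic function on $\mathbb R^{K+1}$

$$\ell(y):=\langle W,Y(y)^TY(y)\rangle+y_{K+1}^2-\sum_{k=1}^{K+1}p_{k-1}y_k.$$

Its quadratic part is at least $\|y\|^2$, and (6.5) says that $\nabla\ell(y(t))=0$. For $x\in A_0$, the definition of $y_2,\dots,y_{K+1}$ gives

$$\begin{aligned}\psi_{s(t)}(x)&=\ell(y)+\langle W,Z-Y(y)^TY(y)\rangle\\&\ge\psi_{s(t)}(x(t))+\|y-y(t)\|^2+\tfrac12\operatorname{tr}\big(Z-Y(y)^TY(y)\big).\end{aligned}$$

Moreover, on $A_0$,
$$\|Z-Z(t)\|\lesssim\operatorname{tr}\big(Z-Y(y)^TY(y)\big)+\|y-y(t)\|.$$
Hence $\|x-x(t)\|^2\lesssim\psi_{s(t)}(x)-\psi_{s(t)}(x(t))$. In view of (6.4), all hypotheses of Proposition 1 hold with $\beta=2^K$.

*Step 4: counting.* The set $A$ of Proposition 1 is described by affine inequalities and a block diagonal matrix inequality of size $(2b-2)+2=2b$. If $n$ is odd, append a diagonal entry equal to $1$.

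The point $y_1=0$, $Z=I_b/(2b)$, $w=1$, $z=3/4$ is strictly feasible, which proves (i). Proposition 1 gives (ii). It also gives (iii), because
$$K+1>(b-1)^2/4\ge(n-3)^2/16.\qquad\square$$

Repeating an objective changes neither $\theta$ nor $E_w$. Theorems 3 and 4 thus have the following consequence.

**Corollary 2** *For every $m\ge2$, the worst-case order of the error bound for $m$ linear objectives on a set of the form (5.1) is $2^{\Theta(n^2)}$. The implied constants do not depend on $m$.*

A scalar linear problem with three second-order cone constraints and any number of affine constraints has an error bound of order $8$, whatever the dimension [13]. Our last result shows that this has no analogue for two objectives.

**Theorem 5** *For each integer $r\ge1$ there is a problem in $\mathbb R^{r+5}$ with two linear objectives and a compact feasible set, defined by three second-order cone constraints and affine constraints, for which $\theta$ has no error bound of order less than $2r+3$.*

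*Proof* Let $A_0$ consist of all $(u_0,\dots,u_r,\xi_1,\xi_2)$ such that $|u_i|\le\frac12$, $\xi_1,\xi_2\le2r$, and

$$\sum_{i<r}(u_{i+1}-u_i)^2\le\xi_1(1-u_0),\qquad\sum_{i<r}(u_{i+1}+u_i)^2\le\xi_2.$$

These are two rotated second-order cone constraints, and Proposition 1 adds a third. Take $g:=\xi_1+\xi_2$, $h:=u_0$ and $\eta:=u_r$. Minimizing $\psi_s$ over $\xi_1,\xi_2$ leaves $\Phi(u)-su_0$, where

$$\Phi(u):=\sum_{i<r}\frac{(u_{i+1}-u_i)^2}{1-u_0}+\sum_{i<r}(u_{i+1}+u_i)^2+u_r^2.$$

The first sum is convex and the remaining terms form a positive definite quadratic form. So $\Phi$ is strictly convex.

For $u_0=t\in[0,\frac14]$, the equations $\partial\Phi/\partial u_i=0$ for $1\le i\le r$ read

$$(4-2t)u_i=t(u_{i-1}+u_{i+1})\quad(1\le i<r),\qquad(3-2t)u_r=tu_{r-1}.$$

They are solved by $u_i=c_iu_{i-1}$, where
$$c_r=\frac t{3-2t},\qquad c_i=\frac t{4-2t-tc_{i+1}}\quad(i<r).$$
For $t>0$ we have $0<c_i\le t$, and hence $0<u_r(t)\le t^{r+1}$.

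Put $s(t):=\frac{\partial\Phi}{\partial u_0}(u(t))$. Then $s(0)=0$, and $u(t)$ is the unique minimizer of $\Phi-s(t)u_0$. Proposition 1 applies with $\beta=r+1$. □

## 7 Conclusion

For the componentwise order and on bounded sets, we have found the worst-case order of the error bound for $\theta$ in two basic classes. For convex polynomial data it is exactly (1.4). In that class, the agreement between one and several linear objectives, known for polyhedra, persists. It does not persist for conic constraints. With a second linear objective, the worst-case order for an $n\times n$ matrix inequality rises from at most $2^{n-1}$ to $2^{\Theta(n^2)}$, and for three second-order cones it becomes unbounded with the dimension. The best constant in the exponent of $2^{\Theta(n^2)}$ is not determined here.
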